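\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Secret key distillation under restricted eavesdropping:
exact one-way rates for two-mode squeezed light with pure loss,
and two-way bounds with thermal noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An eavesdropper on a free-space optical link may be able to collect only part of the lost light. Pan \emph{et al.} modeled this by a bosonic wiretap channel, for which they gave heterodyne key rates and upper bounds that do not meet. For a pure loss channel fed with two-mode squeezed vacuum states, we prove that their rates are the exact one-way secret key rates. At every input energy, no collective measurement improves on heterodyne detection, in either direction of reconciliation. For their thermal noise channel, we prove a closed-form upper bound that holds for arbitrary inputs and two-way public discussion. It determines the capacity to within $1.9$ bits for all parameters, whereas the earlier bound can exceed the capacity by an arbitrary amount. It also gives an explicit loss beyond which the capacity is zero, and we show that this cutoff is accurate to within $6.03$~dB. The exact two-way capacity remains open.
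\end{abstract}

\section{Introduction}

\IEEEPARstart{Q}{uantum} key distribution (QKD) is usually analyzed by handing the eavesdropper Eve every photon that fails to reach the receiver. The secret key capacity of a pure loss channel of transmissivity $\eta$ is then $-\log_2(1-\eta)$~\cite{PLOB,WTB}, and its energy-constrained version has recently been determined as well~\cite{Falco,Pir26}.

Pan \emph{et al.}~\cite{Pan} studied a weaker Eve, who collects a fraction $\kappa$ of the lost light while the rest reaches nobody. They computed achievable rates for a two-mode squeezed vacuum (TMSV) source with heterodyne detection. They obtained upper bounds by giving the uncollected light to the sender Alice and using the relative entropy of entanglement $E_{\rm R}$, following~\cite{TSW}. They asked whether there are better detection schemes or tighter upper bounds. Later work derived achievable rates for satellite geometries~\cite{PD} and for bypass channels~\cite{Ghalaii}.

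Known Gaussian optimality theorems do not directly answer the question about detection. The minimum output entropy theorem~\cite{GHG} shows that heterodyne detection by the receiver Bob maximizes his correlation with Alice~\cite{Discord}; see also~\cite{Adesso}. But it maximizes his correlation with Eve too, and the key rate is the difference of the two. For an unrestricted Eve and noisy channels, this difference has been optimized over single-mode Gaussian measurements~\cite{OPB}. For discrete modulation, non-Gaussian receivers can outperform heterodyne detection~\cite{Notarnicola}.

We work throughout in the wiretap model of~\cite{Pan}, in which the state that Eve injects is fixed. Our results are as follows.
\begin{itemize}
\item For pure loss, a TMSV source and one-way public communication, the lower bounds of~\cite{Pan} are equalities (Theorem~\ref{thm:pure}). The substantial case is reverse reconciliation. It rests on a sharp bound on how fast the entropy of a mixture of coherent states grows with its intensity (Lemma~\ref{lem:ent}).
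\item For thermal noise, arbitrary inputs and two-way communication, we give a closed-form upper bound that lies within $1.9$ bits of an achievable rate (Theorem~\ref{thm:th}).
\item In the same setting, we give an explicit $\eta_0$ such that the capacity is zero for $\eta\le\eta_0$ and positive for $\eta\ge4\eta_0$. The capacity can be zero where the $E_{\rm R}$ bound is arbitrarily large.
\end{itemize}

Section~\ref{sec:known} recalls the model and the known rates. Section~\ref{sec:methods} develops two methods for upper bounds, and Section~\ref{sec:results} applies them to the pure loss and thermal noise channels. Section~\ref{sec:comp} compares the results with the $E_{\rm R}$ bound, and Section~\ref{sec:concl} summarizes.

\section{Known Rates under Restricted Eavesdropping}\label{sec:known}

Fix $0<\eta<1$, $0<\kappa<1$ and $n_e\ge0$, and put $\eta_E=\kappa(1-\eta)$. Alice's input mode $\hat a$ is mapped to Bob's mode $B$ and Eve's mode $E$ by
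\begin{equation}
\hat b=\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat e',\qquad
\hat e=\sqrt\kappa\left(\sqrt{1-\eta}\,\hat a-\sqrt\eta\,\hat e'\right)+\sqrt{1-\kappa}\,\hat v .
\end{equation}
The mode $\hat v$ is in the vacuum state. The mode $\hat e'$ is half of a TMSV state with $n_e$ photons per mode, whose other half $R$ (operator $\hat r$) is held by Eve. The remaining output $F$ is inaccessible. Pure loss means $n_e=0$.

We write $\log=\log_2$, $[x]^+=\max\{x,0\}$, $H$ for the von Neumann entropy, and $g(x)=(x+1)\log(x+1)-x\log x$.

\begin{definition}
A key rate is achievable if, as the number $N$ of channel uses grows, the trace distance $\epsilon$ from an ideal key tends to zero. An ideal key is uniform, equal for Alice and Bob, and independent of Eve's systems and the public messages.

The capacity $K$ is the supremum of achievable rates with arbitrary inputs, adaptive local operations and two-way public discussion.

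The rates $K_\rightarrow(\mu)$ and $K_\leftarrow(\mu)$ are the suprema when every input is half of an independent TMSV state with $\mu>0$ photons per mode, Alice keeps the other half $A$, and only Alice ($\rightarrow$) or only Bob ($\leftarrow$) communicates. That party obtains a key and a discrete message from an arbitrary joint measurement of $N$ modes. The other party makes an arbitrary measurement depending on the message.
\end{definition}

For pure loss, heterodyne detection and the Devetak--Winter theorem~\cite{DW} give~\cite[Eqs.~(39), (43)]{Pan}
\begin{align}
K_\rightarrow(\mu)&\ge R_\rightarrow:=g(\eta\mu)-g(\eta_E\mu),\label{eq:DR}\\
K_\leftarrow(\mu)&\ge R_\leftarrow:=g(\mu)-g(\eta_E\mu)
-g\!\left(\frac{(1-\eta)\mu}{1+\eta\mu}\right)+g\!\left(\frac{\eta_E\mu}{1+\eta\mu}\right).\label{eq:RR}
\end{align}
The upper bound on both rates is~\cite[Eq.~(65)]{Pan}
\begin{equation}
E_{\rm R}(B;AF)=\log(1+\eta/\eta_E).\label{eq:ER}
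\end{equation}
With thermal noise, direct reconciliation gives~\cite[Eq.~(49)]{Pan}
\begin{equation}
K\ge L:=\log\frac{\eta}{\eta_E}-g(n_e)-g((1-\eta)n_e)+g((1-\eta\kappa)n_e),\label{eq:L}
\end{equation}
and $E_{\rm R}(B;AF)$ is bounded numerically in~\cite{Pan}.

\section{Upper Bound Methods for Restricted Eavesdropping}\label{sec:methods}

\subsection{Entropy Growth of a Mixture of Coherent States}

For a smooth probability density $P$ on $\mathbb C^N$, define the Fisher information
\begin{equation}
\mathcal J(P)=\sum_{k=1}^N\int_{P>0}\frac{|\partial P/\partial\bar x_k|^2}{P}\,dx .
\end{equation}
The Gaussian density proportional to $e^{-J|x|^2}$ has $\mathcal J=NJ$.

In a classical Gaussian channel, the derivative of the mutual information is an estimation error~\cite{GSV}, which the van Trees inequality~\cite{VT} bounds below through the Fisher information of the prior. The next lemma is a quantum counterpart. Its Bessel inequality step is a form of the right logarithmic derivative bound of Yuen and Lax~\cite{YL}.

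\begin{lemma}\label{lem:ent}
Let $P$ be a probability density of Schwartz class on $\mathbb C^N$ with $\mathcal J(P)\le NJ$, and let
\[
\rho_t=\int P(x)\,|\sqrt t\,x\rangle\langle\sqrt t\,x|\,dx
\]
be the corresponding mixture of coherent states. Then $H(\rho_t)-Ng(t/J)$ is nondecreasing in $t>0$.
\end{lemma}

The function is identically zero when $P\propto e^{-J|x|^2}$, so the lemma is sharp.

\begin{IEEEproof}
In this proof, entropies and $g$ are in nats. Fix $t$ and put $\nu=t/J$. Let $\alpha=\sqrt t\,x$ have density $P_t$, and let $\ell_k=\partial\ln P_t/\partial\bar\alpha_k$. Scaling and integration by parts give
\begin{equation}
\sum_k\E|\ell_k|^2\le N/\nu,\qquad \E[\bar\alpha_k\ell_k]=-1.\label{eq:score}
\end{equation}
Zeros of $P_t$ cause no difficulty, since its gradient vanishes there.

Write $\rho_t=\sum_j\lambda_j|j\rangle\langle j|$. Every $\lambda_j$ is positive, because the nonzero entire function $e^{|\alpha|^2/2}\langle j|\alpha\rangle$ cannot vanish on an open set. Every $|j\rangle$ has finite energy, because $\rho_t$ does. Define
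\[
w_{ij}=\lambda_j\sum_k|\langle i|\hat a_k|j\rangle|^2,\qquad
z_{ij}=\frac{\lambda_i}{\lambda_j},\qquad
\Lambda[f(z)]=\sum_{i,j}w_{ij}f(z_{ij}).
\]
Appendix~\ref{app:der} shows that, for $0<t_1<t_2$,
\begin{equation}
H(\rho_{t_2})-H(\rho_{t_1})=\int_{t_1}^{t_2}\Lambda[\ln z]\,\frac{dt}{t}.\label{eq:der}
\end{equation}
We bound $\Lambda[\ln z]$ using three other values of $\Lambda$.

\emph{Step 1.} Let $W=\E|\alpha|^2$. Then $\Lambda[1]=\sum_k\Tr\rho_t\hat a_k^\dagger\hat a_k=W$ and $\Lambda[z]=\sum_k\Tr\rho_t\hat a_k\hat a_k^\dagger=W+N$. Hence
\begin{equation}
\Lambda[z-1]=N.\label{eq:m1}
\end{equation}

\emph{Step 2.} For $h\in L^2(P_t)$, put $h_{ij}=\E[h(\alpha)\langle i|\alpha\rangle\langle\alpha|j\rangle]$. The functions $\langle j|\alpha\rangle/\sqrt{\lambda_j}$ are orthonormal in $L^2(P_t)$. Apply Bessel's inequality to $h(\alpha)\langle i|\alpha\rangle$ and sum over $i$. Doing the same for $\bar h$, we obtain
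\begin{equation}
\sum_{i,j}\frac{|h_{ij}|^2}{\lambda_j}\le\E|h|^2,\qquad
\sum_{i,j}\frac{|h_{ij}|^2}{\lambda_i}\le\E|h|^2.\label{eq:bessel}
\end{equation}
Coherent states satisfy $\hat a_k|\alpha\rangle=\alpha_k|\alpha\rangle$ and $\partial_{\bar\alpha_k}|\alpha\rangle\langle\alpha|=-[\hat a_k,|\alpha\rangle\langle\alpha|]$. With an integration by parts, these give
\begin{equation}
(\alpha_k)_{ij}=\lambda_j\langle i|\hat a_k|j\rangle,\qquad
(\ell_k)_{ij}=(\lambda_j-\lambda_i)\langle i|\hat a_k|j\rangle.\label{eq:elem}
\end{equation}
The first inequality of \eqref{eq:bessel}, with $h=\ell_k$ and summed over $k$, now yields
\begin{equation}
\Lambda[(z-1)^2]\le N/\nu.\label{eq:m2}
\end{equation}

\emph{Step 3.} The second inequality of \eqref{eq:bessel} with $h=\alpha_k$ gives $\Lambda[1/z]\le W$. With $h=\alpha_k+\nu\ell_k$ it gives, by \eqref{eq:score} and \eqref{eq:elem},
\[
\Lambda\!\left[\frac{(1+\nu-\nu z)^2}{z}\right]\le W-2N\nu+N\nu .
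\]
The function in brackets equals $1-(1+\nu)^2(1-1/z)+\nu^2(z-1)$. Using \eqref{eq:m1} and rearranging,
\begin{equation}
\Lambda[1-1/z]\ge\frac{N\nu}{1+\nu}.\label{eq:m3}
\end{equation}

\emph{Step 4.} Let $z_0=1+1/\nu$. Let $p$ be the polynomial of degree at most three that matches $z\ln z$ and its derivative at $1$ and at $z_0$. The fourth derivative of $z\ln z$ is $2/z^3>0$. The remainder formula for Hermite interpolation therefore gives $z\ln z\ge p(z)$ for all $z>0$. Since $p(1)=0$, there are constants $c_1,c_2,c_3$ with
\[
p(z)/z=c_1(z-1)+c_2(1-1/z)-c_3(z-1)^2 .
\]
Letting $z\to0$ in $p(z)\le z\ln z$ shows $c_2\ge0$, and letting $z\to\infty$ shows $c_3\ge0$. By \eqref{eq:m1}, \eqref{eq:m2} and \eqref{eq:m3},
\[
\Lambda[\ln z]\ge N\left(c_1+\frac{c_2\nu}{1+\nu}-\frac{c_3}{\nu}\right)
=N\nu\,\frac{p(z_0)}{z_0}=N\nu\ln\!\left(1+\frac1\nu\right).
\]
The last expression is $Nt\,\frac{d}{dt}g(t/J)$. Substituting in \eqref{eq:der} proves the lemma.
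\end{IEEEproof}

The hypothesis of Lemma~\ref{lem:ent} holds after any measurement on Gaussian-modulated coherent states. This is essentially Carlen's gradient identity for entire functions~\cite{Carlen}, and we include the proof.

\begin{lemma}\label{lem:fisher}
Let $M\ne0$ be an operator on $N$ modes with $0\le M\le I$. The density $P(x)\propto e^{-|x|^2/\mu}\langle\sqrt\eta\,x|M|\sqrt\eta\,x\rangle$ is of Schwartz class, and $\mathcal J(P)\le NJ$ with $J=\eta+1/\mu$.
\end{lemma}

\begin{IEEEproof}
By displacement covariance, each derivative of $|x\rangle\langle x|$ has a finite trace norm independent of $x$. Hence $P$ is of Schwartz class.

Write $P=\|f\|^2e^{-J|x|^2}$, where $f(x)\propto M^{1/2}e^{\sqrt\eta\,x\cdot\hat a^\dagger}|0\rangle$ is a vector-valued entire function. Then $\partial_{\bar x_k}P=\langle\partial_kf-J\bar x_kf,f\rangle e^{-J|x|^2}$, and the Cauchy--Schwarz inequality gives
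\[
\frac{|\partial_{\bar x_k}P|^2}{P}\le
\left(\|\partial_kf\|^2-2J\operatorname{Re}\langle x_k\partial_kf,f\rangle+J^2\|x_kf\|^2\right)e^{-J|x|^2}.
\]
After integration, each of the three terms is diagonal in the orthogonal basis of monomials. On a monomial of degree $m$ in $x_k$, their eigenvalues are $Jm$, $-2Jm$ and $J(m+1)$. The right side therefore integrates to $J\int P=J$. Summing over $k$ completes the proof.
\end{IEEEproof}

\subsection{Simulation by a Pure Loss Channel}

For thermal noise we combine two established ideas. One is to weaken Eve by processing her system~\cite{MW}. The other is to factor a thermal channel into loss and amplification~\cite{SWAT,RMG,NAJ}. Here the factorization must reproduce the joint output of Bob and the processed Eve. We use an amplifier on each side, with Bob's gain $G$ as a free parameter. Define
\begin{equation}
U(G)=\frac1{1-\eta}\left(\frac{\eta(1-\kappa)}{\kappa G}+\frac{G}{n_e+1}\right),\qquad
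1\le G\le G_1:=1+(1-\eta)n_e.\label{eq:U}
\end{equation}

\begin{lemma}\label{lem:sim}
Suppose $U(G)>1$. Then Eve can process $ER$ into one mode so that the channel from Alice to Bob and Eve becomes the following sequence: a channel on Alice's input; a beam splitter of transmissivity $1-1/U(G)$ with vacuum at its second port, whose entire reflected beam goes to Eve; and an amplifier on Bob's output.
\end{lemma}

\begin{IEEEproof}
Choose $\beta\in[0,1]$ with $G=1+(1-\beta)(1-\eta)n_e$, and put
\[
y=(1-\beta)(1-\eta),\qquad
\sigma=\frac{(1-\eta)n_e}{\eta},\qquad
m=(1-y)\sqrt{\frac{n_e}{\eta(n_e+1)}} .
\]
Eve adjoins a vacuum mode $\hat u_3$ and considers the operator
\[
\hat c=\frac{\hat e}{\sqrt{\eta_E}}+\frac{m\,\hat r^\dagger}{\sqrt{1-\eta}}+\sqrt{\beta(1-\beta)\sigma}\;\hat u_3^\dagger .
\]
Using $G=1+n_ey$, we find
\begin{align*}
\eta(1-\eta)[\hat c,\hat c^\dagger]
&=\frac\eta\kappa-\frac{n_e(1-y)^2}{n_e+1}-n_ey(1-\eta-y)\\
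&=\frac{\eta(1-\kappa)}{\kappa}-(1-\eta)G+\frac{G^2}{n_e+1}
=(1-\eta)\,G\,(U(G)-1).
\end{align*}
Set $\gamma_B=\eta/G$, $\gamma_E=\gamma_B/(U(G)-1)$ and $\gamma=\gamma_B+\gamma_E$. Then $[\hat c,\hat c^\dagger]=1/\gamma_E>0$, so $\sqrt{\gamma_E}\,\hat c$ is an annihilation operator. Eve isolates this mode by a Gaussian unitary and discards the rest.

In terms of vacuum modes $\hat u_1,\hat u_2$, Eve's TMSV state is described by
\[
\hat e'=\sqrt{n_e+1}\,\hat u_1+\sqrt{n_e}\,\hat u_2^\dagger,\qquad
\hat r^\dagger=\sqrt{n_e}\,\hat u_1+\sqrt{n_e+1}\,\hat u_2^\dagger .
\]
Substitution gives
\begin{equation}
\hat b/\sqrt\eta=\hat a+\sqrt\sigma\,\hat u_2^\dagger+\cdots,\qquad
\hat c=\hat a+\beta\sqrt\sigma\,\hat u_2^\dagger+\sqrt{\beta(1-\beta)\sigma}\,\hat u_3^\dagger+\cdots,\label{eq:bc}
\end{equation}
where the omitted terms are multiples of $\hat u_1$ and $\hat v$. For a coherent input $|\alpha\rangle$, the output is thus Gaussian with no phase-sensitive covariances. The normally ordered covariance matrix of $(\hat b/\sqrt\eta,\hat c)$ is $\sigma\left(\begin{smallmatrix}1&\beta\\ \beta&\beta\end{smallmatrix}\right)$. Equivalently, the output is the mixture of the states
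\begin{equation}
|\sqrt\eta\,(\alpha+\xi+\xi')\rangle\otimes|\sqrt{\gamma_E}\,(\alpha+\xi)\rangle,\label{eq:mix}
\end{equation}
where $\xi,\xi'$ are independent circular Gaussian variables with variances $\beta\sigma$ and $(1-\beta)\sigma$.

Next let $\hat d=(\gamma_B\hat b/\sqrt\eta+\gamma_E\hat c)/\gamma$, and take the input to be the vacuum. By \eqref{eq:bc}, $\hat d-\hat a$ acts only on other modes, so $\langle\hat d\hat d^\dagger\rangle\ge1$. By \eqref{eq:mix} and the identity $(1-\beta)\sigma+1/\eta=1/\gamma_B$, we also have $\langle\hat d\hat d^\dagger\rangle=\beta\sigma+1/\gamma$. Hence $G_A:=1+\gamma\beta\sigma\ge\gamma$.

Now apply to $|\alpha\rangle$ a pure loss channel of transmissivity $\gamma/G_A\le1$, followed by a quantum-limited amplifier of gain $G_A$. This produces the mixture of the states $|\sqrt\gamma(\alpha+\xi)\rangle$. Split it with transmissivity $\gamma_B/\gamma=1-1/U(G)$, and amplify the transmitted beam with gain $G$. The amplifier adds $G-1=\eta(1-\beta)\sigma$ thermal photons, so the result is \eqref{eq:mix}. Two channels that agree on all coherent states are equal.
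\end{IEEEproof}

\section{Exact Rate and Upper Bound Derivation}\label{sec:results}

\subsection{Pure Loss Channel}

In this subsection, system labels refer to $N$ modes. Let $X\in\mathbb C^N$ have density proportional to $e^{-|x|^2/\mu}$. Given $X$, let Bob hold $|\sqrt\eta X\rangle$, and for any $t>0$ let a system $E_t$ hold $|\sqrt tX\rangle$. Let $Y$ be the outcome of a measurement on $B$ with countably many outcomes. Define
\[
\chi(t)=g(t\mu)-g\!\left(\frac{t\mu}{1+\eta\mu}\right).
\]
The density of $X$ given each outcome has the form in Lemma~\ref{lem:fisher}. Also $I(Y;E_t)=Ng(t\mu)-H(E_t|Y)$. Averaging Lemma~\ref{lem:ent} over the outcomes gives
\begin{equation}
I(Y;E_t)-I(Y;E_s)\le N\left[\chi(t)-\chi(s)\right],\qquad 0<s<t.\label{eq:key}
\end{equation}

\begin{theorem}\label{thm:pure}
For the pure loss channel with a TMSV source and one-way public communication,
\[
K_\leftarrow(\mu)=R_\leftarrow,\qquad K_\rightarrow(\mu)=[R_\rightarrow]^+
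\]
for all $0<\eta<1$, $0<\kappa<1$ and $\mu>0$.
\end{theorem}

\begin{IEEEproof}
Achievability is \eqref{eq:DR} and \eqref{eq:RR}, so we prove the converses.

\emph{Reverse reconciliation.} Let Bob's measurement produce a key $S$ with $D$ values and a message $T$. Continuity of conditional entropy~\cite{Winter} gives $H(S|TE)\ge(1-2\epsilon)\log D-2$. Data processing and Fano's inequality give $H(S|TA)\le\epsilon\log D+1$. Writing $\Delta(V|V')=I(V;A|V')-I(V;E|V')$, we obtain
\begin{equation}
(1-3\epsilon)\log D-3\le\Delta(S|T).\label{eq:fano}
\end{equation}
All these mutual informations are finite, because $H(A)$ and $H(E)$ are.

Heterodyning $A$ yields, after rescaling and conjugation, the variable $X$ above. It leaves $BE$ in the state $|\sqrt\eta X\rangle|\sqrt{\eta_E}X\rangle$. Preparing $|\sqrt{\eta_E}X\rangle$ from the outcome is therefore a channel on $A$ that maps $\rho^{AB}$ to $\rho^{EB}$. By data processing, $\Delta(V|V')\ge0$ whenever $(V,V')$ is the outcome of a measurement on $B$.

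Split each of Bob's measurement operators $M$ into the operators $M^{1/2}|j\rangle\langle j|M^{1/2}$, where $\{|j\rangle\}$ is an orthonormal basis. Let $Y$ be the outcome of this refined measurement. It determines $(S,T)$, so the chain rule gives
\[
\Delta(Y)=\Delta(T)+\Delta(S|T)+\Delta(Y|ST)\ge\Delta(S|T).
\]
The refined operators have rank at most one, so $AEF$ is pure given $Y$. A beam splitter maps $EF$ to $E_{1-\eta}$ and vacuum. Thus $H(A|Y)=H(E_{1-\eta}|Y)$, and \eqref{eq:key} gives
\begin{align*}
\Delta(Y)&=N\left[g(\mu)-g((1-\eta)\mu)\right]+I(Y;E_{1-\eta})-I(Y;E_{\eta_E})\\
&\le N\left[g(\mu)-g((1-\eta)\mu)+\chi(1-\eta)-\chi(\eta_E)\right]=NR_\leftarrow .
\end{align*}
Dividing \eqref{eq:fano} by $N$ and letting $N\to\infty$ proves the converse.

\emph{Direct reconciliation.} Now Alice measures, and \eqref{eq:fano} holds with $B$ in place of $A$ in the definition of $\Delta$. If $\eta\le\eta_E$, attenuating $E$ maps $\rho^{AE}$ to $\rho^{AB}$, so $\Delta(S|T)\le0$.

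If $\eta>\eta_E$, attenuating $B$ maps $\rho^{AB}$ to $\rho^{AE}$, so $\Delta(T)\ge0$. Hence
\[
\Delta(S|T)\le\Delta(ST)=NR_\rightarrow-\left[H(B|ST)-H(E|ST)\right].
\]
The bracket is nonnegative by a standard symmetry argument (compare~\cite{LHHG}). Split $B$ into beams $B_1$ and $B_2$, where $B_2$ has overall transmissivity $\eta_E$. For every input state, the output is symmetric under exchange of $B_2$ and $E$. Weak monotonicity, $H(B_1B_2)+H(B_1E)\ge H(B_2)+H(E)$, then reads $H(B)\ge H(E)$. We apply this to the input conditioned on each value of $(S,T)$.
\end{IEEEproof}

The same inequality covers the prepare-and-measure protocol, whose rate is called $K_{\rm CCQ}$ in~\cite{Pan}.

\begin{corollary}
Let Alice send Gaussian-modulated coherent states $|X\rangle$ with $\mu$ photons per mode over the pure loss channel. For every joint measurement on Bob's $N$ modes, with outcome $Y$,
\[
I(X;Y)-I(Y;E)\le N\left[\log(1+\eta\mu)-\chi(\eta_E)\right].
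\]
Heterodyne detection attains equality.
\end{corollary}

\begin{IEEEproof}
First let $Y$ take finitely many values. In \eqref{eq:key}, take $s=\eta_E$ and $t\to\infty$, so that $\chi(t)\to\log(1+\eta\mu)$. Heterodyning $E_t$ yields $X$ plus independent noise of variance $1/t$. Data processing and lower semicontinuity of mutual information give $\liminf_t I(Y;E_t)\ge I(X;Y)$, which proves the bound.

For general $Y$, the quantity $I(X;Y)$ is the supremum over finite quantizations of $Y$, and quantization cannot increase $I(Y;E)$. For heterodyne detection, $X$ given $Y$ is Gaussian with variance $\mu/(1+\eta\mu)$ per mode, which gives equality.
\end{IEEEproof}

\subsection{Thermal Noise Channel}

We now allow arbitrary inputs and two-way discussion. Put $w(\eta)=(1-\eta)^2/(4\eta)$, which is decreasing on $(0,1)$. For $n_e>0$, define
\begin{equation}
\eta_0=\begin{cases}
\dfrac{\kappa n_e}{n_e+1},&(1-\kappa)n_e\le1,\\[3mm]
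\dfrac{\sqrt{1+\kappa n_e}-\sqrt{1-\kappa}}{\sqrt{1+\kappa n_e}+\sqrt{1-\kappa}},&(1-\kappa)n_e\ge1.
\end{cases}\label{eq:eta0}
\end{equation}
The two expressions agree when $(1-\kappa)n_e=1$.

\begin{theorem}\label{thm:th}
Let $0<\eta<1$, $0<\kappa<1$ and $n_e\ge0$. The two-way capacity $K$ of the channel in Section~\ref{sec:known} has the following properties.
\begin{enumerate}
\item[(a)] It obeys
\begin{equation}
K\le\left[\log\min_{1\le G\le1+(1-\eta)n_e}\frac1{1-\eta}
\left(\frac{\eta(1-\kappa)}{\kappa G}+\frac G{n_e+1}\right)\right]^+ .\label{eq:UB}
\end{equation}
The minimum is attained at the point of the interval nearest to $\sqrt{\eta(1-\kappa)(n_e+1)/\kappa}$.
\item[(b)] With $L$ as in \eqref{eq:L}, we have $[L]^+\le K\le[L]^++\log(1+e)<[L]^++1.9$.
\item[(c)] Suppose $n_e>0$. If $\eta\le\eta_0$, then $K=0$. If $w(\eta)\le w(\eta_0)/4$, and in particular if $\eta\ge4\eta_0$, then $K>0$.
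\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Suppose $U(G)>1$. A key that is secret from Eve stays secret after she applies the processing of Lemma~\ref{lem:sim}. The two local channels of that lemma can be absorbed into Alice's and Bob's operations. Every protocol thus becomes a protocol for a pure loss channel of transmissivity $\lambda=1-1/U(G)$ with an unrestricted Eve, at the same rate and with no larger error. The two-way secret key capacity of that channel is $-\log(1-\lambda)$~\cite{PLOB,WTB}. Hence $K\le\log U(G)$.

At the right endpoint, substitution in \eqref{eq:U} gives
\begin{equation}
U(G_1)=1+Z,\qquad
Z=\frac\eta{\eta_E}\,\frac{1+(1-\eta\kappa)n_e}{(1+n_e)(1+(1-\eta)n_e)}>0.\label{eq:Z}
\end{equation}
If $U(G)\le1$ somewhere in the interval, then by continuity $U$ takes values above $1$ that are arbitrarily close to $1$. In that case $K=0$. This proves \eqref{eq:UB}. The location of the minimum follows from convexity of $U$.

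(b) Write $g(x)=\log(1+x)+\phi(x)$, where $\phi(x)=x\log(1+1/x)$ increases from $0$ to $\log e$. Since $1-\eta\kappa\ge1-\eta$,
\[
L=\log Z-\phi(n_e)-\phi((1-\eta)n_e)+\phi((1-\eta\kappa)n_e)\ge\log(Z/e).
\]
Therefore $K\le\log(1+Z)\le\log(1+e\,2^L)\le[L]^++\log(1+e)$.

(c) The inequality $U(1)\le1$ is equivalent to $\eta\le\kappa n_e/(n_e+1)$. This gives $K=0$ in the first case of \eqref{eq:eta0}.

In the second case, $n_e>1$ and $(1-\kappa)/\kappa\ge1/(n_e-1)$. For $\eta\le\eta_0$,
\[
w(\eta)\ge w(\eta_0)=\frac{1-\kappa}{\kappa(n_e+1)}\ge\frac1{n_e^2-1}=w\!\left(\frac{n_e-1}{n_e+1}\right).
\]
Thus $\eta\le(n_e-1)/(n_e+1)$, and so $G=(1-\eta)(n_e+1)/2$ lies in $[1,G_1]$. For this choice,
\[
U(G)=\frac{w(\eta_0)}{2w(\eta)}+\frac12\le1,
\]
and again $K=0$.

Appendix~\ref{app:AD} proves that $K>0$ when $w(\eta)\le w(\eta_0)/4$. If $4\eta_0\le\eta<1$, this condition holds because $w(\eta)\le(1-\eta_0)^2/(16\eta_0)$.
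\end{IEEEproof}

\section{Comparison with the Relative Entropy of Entanglement Bound}\label{sec:comp}

Consider first pure loss. Let $\mu\to\infty$ and then $\eta\to0$ at fixed $\kappa$. The exact reverse rate \eqref{eq:RR} is asymptotic to $\frac{(1+\kappa)\eta}{2\kappa}\log e$, while the bound \eqref{eq:ER} is asymptotic to $\frac\eta\kappa\log e$. For one-way distillation from a TMSV source, Theorem~\ref{thm:pure} therefore removes a factor $2/(1+\kappa)$. At $\eta=0.01$ and $\kappa=0.1$, the exact reverse rate tends to $0.078$ bits per use as $\mu\to\infty$, and \eqref{eq:ER} gives $0.139$.

With thermal noise the difference can be unbounded, because $F$ carries information about the noise. The quantity $E_{\rm R}(B;AF)$ is at least the coherent information $H(AF)-H(ABF)$~\cite{PVP}, which equals $H(BER)-H(ER)$. We evaluate this for a TMSV input.

Put $\tau=\eta+\eta_E$. A beam splitter maps $BE$ to one mode that carries the whole signal $\sqrt\tau\,\hat a$ and to a second mode
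\[
\left(\sqrt\kappa\,\hat e'-\sqrt{\eta(1-\kappa)}\,\hat v\right)/\sqrt\tau .
\]
The joint entropy of this second mode and $R$ is $g(\eta(1-\kappa)n_e/\tau)$. As $\mu\to\infty$, only the variance of the signal-carrying mode grows, both in $BER$ and in $ER$. Hence
\[
\lim_{\mu\to\infty}\left[H(BER)-H(ER)\right]
=\log\frac\tau{\eta_E}+g\!\left(\frac{\eta(1-\kappa)n_e}{\tau}\right)-g(n_e)
\ge\log\frac{\eta(1-\kappa)}{\kappa(1-\eta)},
\]
where we used that $g(x)-\log x$ is decreasing.

The right side does not depend on $n_e$, and it diverges as $\kappa\to0$. By contrast, Theorem~\ref{thm:th}(c) gives $K=0$ for every $\eta$ and $\kappa$ once $n_e$ is large enough. For $\eta=0.5$ and $\kappa=0.1$, the $E_{\rm R}$ bound exceeds $3.16$ bits at every noise level, while $K=0$ for $n_e\ge71$.

The bound \eqref{eq:UB} is not smaller than the $E_{\rm R}$ bound everywhere. At $n_e=0$ it equals \eqref{eq:ER}. As $\kappa\to1$ it tends to $[-\log((1-\eta)(n_e+1))]^+$, which is weaker than the thermal bound of~\cite{PLOB}. In general one should take the smaller of the two bounds.

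\section{Conclusions and Summary}\label{sec:concl}

For a pure loss channel with a TMSV source and a restricted Eve, we determined the one-way secret key rates exactly. Any improvement over heterodyne detection in that channel must use a different source or two-way communication. For the thermal noise channel, we determined the two-way capacity to within $1.9$ bits, and the transmissivity at which it vanishes to within a factor of four.

We have not determined the two-way capacity exactly, even for pure loss, nor the exact cutoff in the presence of noise.

\appendices

\section{Differentiating the Entropy}\label{app:der}

We prove \eqref{eq:der}. Let $\hat n=\sum_k\hat a_k^\dagger\hat a_k$. Coherent states obey $t\frac d{dt}|\sqrt t\,x\rangle=\frac12(\hat n-t|x|^2)|\sqrt t\,x\rangle$. Since $P$ has moments of all orders, $\rho_t$ is continuously differentiable in trace norm for $t>0$, and
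\[
t\dot\rho_t=\tfrac12(\hat n\rho_t+\rho_t\hat n)-\sum_k\hat a_k\rho_t\hat a_k^\dagger,\qquad
\langle i|t\dot\rho_t|i\rangle=\sum_j(w_{ji}-w_{ij}).
\]

For $0<\delta\le1$, let $f_\delta(s)=\delta\ln\delta-(s+\delta)\ln(s+\delta)$ and $H_\delta(t)=\Tr f_\delta(\rho_t)$. The function $f_\delta$ is concave, so Klein's inequality gives, for any two states,
\[
\Tr f_\delta'(\rho')(\rho'-\rho)\le\Tr\left[f_\delta(\rho')-f_\delta(\rho)\right]\le\Tr f_\delta'(\rho)(\rho'-\rho).
\]
The operator $f_\delta'(\rho_t)$ is bounded and norm continuous in $t$. It follows that $H_\delta$ is continuously differentiable, with
\begin{equation}
tH_\delta'(t)=\Tr\left[f_\delta'(\rho_t)\,t\dot\rho_t\right]
=\sum_{i,j}w_{ij}\ln\frac{\lambda_i+\delta}{\lambda_j+\delta}.\label{eq:reg}
\end{equation}

The logarithm in \eqref{eq:reg} has absolute value at most $|\ln z_{ij}|\le z_{ij}+1/z_{ij}$. Steps 1--3 of the proof of Lemma~\ref{lem:ent}, which do not use \eqref{eq:der}, give $\Lambda[z+1/z]\le2W+N$. This is bounded on $[t_1,t_2]$. Integrate \eqref{eq:reg} against $dt/t$ and let $\delta\downarrow0$. By dominated convergence, in the sum and in the integral, the right side tends to that of \eqref{eq:der}.

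Finally, $f_\delta(s)$ increases to $-s\ln s$ as $\delta\downarrow0$, and $f_\delta(s)\ge-(1+\ln2)s$ on $[0,1]$. Monotone convergence gives $H_\delta(t)\to H(\rho_t)$, which is finite because $\rho_t$ has finite energy. This proves \eqref{eq:der}.

\section{Positive Key Rate by Advantage Distillation}\label{app:AD}

We use Maurer's repetition protocol~\cite{Maurer} with the Gaussian postselection of Navascu\'es \emph{et al.}~\cite{Nav}. The fidelity criterion below appears in~\cite{TLR}; we include its short proof. Quadratures are normalized to unit vacuum variance, and $V=2n_e+1$.

Fix real numbers $x,y$ and a variance $\varsigma>0$. Alice picks a uniform sign $s$ and sends a pure squeezed state with $q$-mean $sx$, $q$-variance $\varsigma$ and zero $p$-mean. Bob's outcome $s'=\pm1$ corresponds to half the projector onto the analogous state with $q$-mean $s'y$. The remaining outcome is announced, and that round is discarded.

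In the retained rounds, $s$ is uniform and independent of the event $s'\ne s$. The odds of an error are
\[
\theta=\frac{\Pr(s'\ne s)}{\Pr(s'=s)}
=\exp\!\left(-\frac{2\sqrt\eta\,xy}{(1-\eta)V+(1+\eta)\varsigma}\right).
\]
Let $\mathcal F=\|\sqrt{\rho_{++}}\sqrt{\rho_{--}}\|_1$, where $\rho_{ss'}$ is Eve's conditional state.

\emph{The key rate is positive if $\mathcal F^2>\theta$.} Give Eve purifications of her four conditional states. By Uhlmann's theorem, we can choose those of $\rho_{++}$ and $\rho_{--}$ to have overlap $\mathcal F$. This only helps her, and it makes her system finite dimensional.

For each block of $m$ retained rounds, Alice draws a uniform sign $C$ and announces $Cs_1,\dots,Cs_m$. Bob accepts if all the products $Cs_is_i'$ agree, and takes their common value as his guess. In an accepted block, he is wrong with probability $\delta_m=\theta^m/(1+\theta^m)$.

When he is right, Eve's two states for $C=\pm1$ are pure with overlap $\mathcal F^m$. Her entropy about $C$ is then $1-h_2((1+\mathcal F^m)/2)\ge\mathcal F^{2m}/2$, where $h_2$ is the binary entropy. Telling her whether Bob is right cannot increase her entropy. The Devetak--Winter rate~\cite{DW} per accepted block is Eve's entropy about $C$ minus Bob's, and so it is at least
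\[
\tfrac12(1-\delta_m)\mathcal F^{2m}-h_2(\delta_m).
\]
This is positive for large $m$, because $h_2(\delta_m)=O(m\theta^m)$. Blocks are accepted with positive probability, so $K>0$.

\emph{Evaluating the criterion.} Parametrize the amplitudes by real numbers $\xi,\zeta$ as
\[
x=\frac{\sqrt\eta\,\xi+\zeta}{\sqrt{1-\eta}},\qquad
y=\frac{\xi+\sqrt\eta\,\zeta}{\sqrt{1-\eta}} .
\]
The states $\rho_{++}$ and $\rho_{--}$ are Gaussian, with a common covariance matrix $\Gamma$ and opposite means $\pm\mathbf m$. For such states $\mathcal F^2=\exp(-\mathbf m^T\Gamma^{-1}\mathbf m)$~\cite{BBP}. The $q$ and $p$ quadratures are uncorrelated and the $p$-means vanish, so only the $q$ quadratures contribute.

As $\varsigma\to0$, the event $s=s'=1$ conditions on $q_a=x$ and $q_b=y$, and hence on $q_{e'}=\xi$. Then $q_e$ has mean $\sqrt\kappa\,\zeta$ and variance $1-\kappa$. Independently, $q_r$ has mean $\xi\sqrt{V^2-1}/V$ and variance $1/V$. Put
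\[
c_1=\frac{\kappa V}{1-\kappa},\qquad c_2=V^2-1,\qquad k=\frac1{2w(\eta)} .
\]
We obtain
\[
\lim_{\varsigma\to0}V\ln\frac{\theta}{\mathcal F^2}
=(c_1-k)\zeta^2+(c_2-k)\xi^2-k\,\frac{1+\eta}{\sqrt\eta}\,\xi\zeta .
\]
If this quadratic form takes a negative value, the criterion holds for that $(\xi,\zeta)$ and all small $\varsigma>0$. Its determinant is $(c_1-k)(c_2-k)-k^2(1+w(\eta))$, which is negative exactly when $2w(\eta)c_1c_2<c_1+c_2+\frac12$. After multiplication by $(1-\kappa)/(8V)$, this condition becomes
\begin{equation}
\kappa n_e(n_e+1)\,w(\eta)<\frac\kappa8+(1-\kappa)\,\frac{8n_e(n_e+1)+1}{16(2n_e+1)} .\label{eq:pos}
\end{equation}

Let $u=(1-\kappa)n_e$. Since $8n_e(n_e+1)+1\ge(4n_e+1)(2n_e+1)$, the right side of \eqref{eq:pos} is at least $u/4+(1+\kappa)/16$. It therefore exceeds $\frac14(u+\frac14)$. On the other hand, \eqref{eq:eta0} gives
\[
\kappa n_e(n_e+1)\,w(\eta_0)=
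\begin{cases}(1+u)^2/4,&u\le1,\\ u,&u\ge1,\end{cases}
\]
which is at most $u+\frac14$ in both cases. Hence $w(\eta)\le w(\eta_0)/4$ implies \eqref{eq:pos}, and so $K>0$.

\end{document}
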